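# Nonparametric Screening via the Fitted Value: The Regression Functions That No Design Can Hide

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative nonparametric screening can avoid high-dimensional smoothing by conditioning on the current fitted value in place of the selected predictors. We determine the regression functions for which this device works under every distribution of the predictors, and we show that no statistical query procedure of subquadratic cost has the same guarantee for any other function. For smooth functions with nonvanishing partial derivatives the answer is rigid. Either a distribution on at most six points hides the function from screening, or the function is implicitly additive: it is the root $v$ of an equation $\sum_j\lambda_j(x_j,v)=0$ whose components are as smooth as the function itself. For implicitly additive functions of smoothness $\beta$, we construct a procedure whose cost is nearly linear in the number $p$ of predictors. Under a weak condition on their dependence, it recovers any fixed number of important predictors without a marginal signal assumption, and it attains the minimax rate $n^{-2\beta/(2\beta+2)}+(\log p)/n$.

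*Keywords:* implicit additivity, minimax rate, nonparametric, statistical query, variable screening

*2020 MSC:* 62G08, 62C20

## 1. Introduction

When predictors vastly outnumber observations, a practical method of variable selection can afford only a few passes over them. Sure independence screening (Fan and Lv, 2008) makes one pass and ranks the predictors by marginal utility. It has been extended to additive models (Fan et al., 2011) and to model-free settings (Zhu et al., 2011; Li et al., 2012). The theory of these methods assumes that every important predictor has a marginal effect. Dependence among the predictors can cancel such an effect, and the standard remedy is to iterate.

Guarantees for iteration are available within linear and additive models (Wang, 2009; Zhong et al., 2020). For general regression functions, existing analyses typically postulate that the search cannot stall (Azadkia and Chatterjee, 2021), enumerate subsets (Comminges and Dalalyan, 2012), or take the predictors to be independent (Abbe et al., 2022; Joshi et al., 2024).

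Feng et al. (2018) proposed a fully nonparametric iteration, called IFBIS, with an unusual feature. It summarizes the selected predictors by their fitted value $Z$, and it asks whether a candidate $X_j$ favors a small bandwidth in the bivariate smoothing of $Y$ on $(Z,X_j)$. Their Remark 1 offers this surrogate as an approximation that avoids the curse of dimensionality. They support it by simulation, and their theory covers only the marginal step. This leaves three questions. For which regression functions is one surrogate enough? Could another fast method do more? Is the curse of dimensionality really avoided?

We answer these questions for procedures that must work under unknown dependence. Our contribution has two parts.

The first is a characterization. The surrogate succeeds for every design exactly when full conditioning does, and exactly when some procedure with $o(p^2)$ statistical queries does (Theorem 1). For Lipschitz functions this qualitative property alone implies a rate whose exponent is free of the dimension (Proposition 1). For smooth functions with nonvanishing partial derivatives it forces implicit additivity, with no loss of smoothness (Theorem 2). For instance, on $[1,2]^4$ no design hides $x_1+x_2x_3$, whereas four points hide $x_1x_2+x_3x_4$.

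The second part is an optimal procedure for the class so identified. It has nearly linear cost in $p$, selects the important predictors, and attains the bivariate minimax rate plus $(\log p)/n$ (Theorems 3 and 4).

Several ingredients come from other fields. On finite spaces, the functions that an exchange of conditional expectations reveals under every prior were characterized by duality in the study of markets (DeMarzo and Skiadas, 1999; Feigenbaum et al., 2005; Ostrovsky, 2012). The equivalence of (a), (b) and (d) in Theorem 1 is a continuous version of those results. It is also close to the weak learning criterion of Globus-Harris et al. (2023). Implicit additivity appears in economics (Hanoch, 1975; Grant et al., 2000), and Theorem 2 starts from a theorem of Debreu (1960).

The closest algorithmic work is Kalai (2007), who learns Lipschitz functions with halfspace level sets in polynomial time, without sharp rates or variable selection. Globus-Harris and Livni Navon (2026) study boosting with the fitted value as an extra feature. Our fitting step combines defensive forecasting (Vovk et al., 2005) with the ridge forecaster of Vovk (2001) and Azoury and Warmuth (2001). Its guarantee is of the second-order type studied by Okoroafor (2026). Minimax rates are known for two subclasses of our model: additive models with an unknown monotone link, by nonconvex least squares in fixed dimension (Horowitz and Mammen, 2007), and sparse additive models (Raskutti et al., 2012).

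Section 2 describes the method and Section 3 contains the theory. Section 4 treats computation, Section 5 gives examples, and Section 6 discusses limitations.

## 2. Method

Let $(\mathbf X_t,Y_t)$, $t=1,\ldots,n$, be i.i.d. copies of $(\mathbf X,Y)\in[0,1]^p\times[0,1]$, with
$$E(Y\mid \mathbf X)=g(\mathbf X_S).\tag{1}$$
Here $S$ is an unknown list of $s$ distinct indices in $[p]=\{1,\ldots,p\}$, and $g:[0,1]^s\to[0,1]$ is continuous. We also write $g(\mathbf x)$ for $g(\mathbf x_S)$. The unknown law $\mu$ of $\mathbf X$ is called the design. The importance of $X_j$ is
$$\Delta_j=E\operatorname{Var}\{g(\mathbf X)\mid \mathbf X_{-j}\},$$
the increase in the optimal prediction error when $X_j$ is withheld.

### 2.1. The surrogate

Given a selected set $M$, let $Z=E(Y\mid\mathbf X_M)$. The population version of IFBIS stops at $M$ when
$$E(Y\mid Z,X_j)=Z\quad\text{for all }j\notin M.\tag{2}$$
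The simplest failure is that it never starts.

**Definition 1.** A design *hides* $g$ if $g(\mathbf X)$ is not almost surely constant but $E\{g(\mathbf X)\mid X_j\}$ is constant for every $j\in S$. We call $g$ *visible* if no design hides it.

We call $g$ *implicitly additive* if there are continuous bivariate functions $\lambda_j$ with
$$\Lambda(\mathbf x,v):=\sum_{j\in S}\lambda_j(x_j,v)=w(\mathbf x,v)\{g(\mathbf x)-v\},\qquad w>0.\tag{3}$$
Such a function is visible. Indeed, a hiding design with $Eg(\mathbf X)=v$ would give $0=E\{(g-v)\Lambda(\mathbf X,v)\}=E\{w(g-v)^2\}>0$.

### 2.2. The fitting step

Equation (3) suggests smoothing the residuals on $(X_j,Z)$ and taking as the next fitted value a point at which the smoothed residual vanishes.

Fix an integer $\beta\ge2$ and put $\rho=n^{1/(\beta+1)}$. Let $\omega_k\propto(1+|k|^2)^{-\beta}$, $k\in\mathbb Z^2$, sum to one. Let $\mathcal H$ be the Sobolev space of real functions $\phi(\xi)=\sum_kc_ke^{i\pi k\cdot\xi}$ with $\|\phi\|^2=\sum_k|c_k|^2/\omega_k<\infty$. Its kernel is
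$$K(\xi,\xi')=\sum_k\omega_k\cos\{\pi k\cdot(\xi-\xi')\},$$
and $\sup|\phi|\le\|\phi\|$. Every $C^\beta$ function on $\mathbb R^2$ agrees on $[0,1]^2$ with an element of $\mathcal H$.

A fit is specified by two sets $M\subset U\subset[p]$, the selected and the available predictors. It uses one bivariate smoother for each $j\in U$, with kernel $K_j=K\{(x_j,v),(x_j',v')\}$. It also uses one joint smoother, with kernel $K_*=\sum_{j\in M\cup\{0\}}K_j$, where $x_0\equiv0$. For $a\in U\cup\{*\}$, let $\|\cdot\|_a$ be the norm associated with $K_a$.

The observations are processed in order. Suppose that $Z_i=\hat g_i(\mathbf X_i)$ and $r_i=Y_i-Z_i$ have been computed for $i<t$. Let $m^a_t(\mathbf x,v)$ be the value at $(\mathbf x,v)$, truncated to $[-1,1]$, of the minimizer of
$$\sum_{i<t}\{r_i-\phi(\mathbf X_i,Z_i)\}^2+\phi(\mathbf x,v)^2+\rho\|\phi\|_a^2.$$
Each smoother is weighted by the reduction it has achieved in the residual sum of squares:
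$$G^a_{t-1}=\sum_{i<t}\big[r_i^2-\{r_i-m_i^a(\mathbf X_i,Z_i)\}^2\big],\qquad \bar m_t=\frac{\sum_ae^{G^a_{t-1}/4}\,m^a_t}{\sum_ae^{G^a_{t-1}/4}}.$$

Set $\hat g_t(\mathbf x)=0$ if $\bar m_t(\mathbf x,0)\le0$. Otherwise set $\hat g_t(\mathbf x)=1$ if $\bar m_t(\mathbf x,1)\ge0$. In the remaining case apply bisection to $\bar m_t(\mathbf x,\cdot)$, and let $\hat g_t(\mathbf x)$ be the first midpoint at which $|\bar m_t|\le1/n$. The fit returns
$$\hat g=n^{-1}\sum_{t=1}^n\hat g_t,\qquad L(M,U)=n^{-1}\sum_{t=1}^nr_t^2.$$

### 2.3. Iterative screening

Split $[p]$ repeatedly into halves, obtaining a binary tree of $2p-1$ blocks. For a block $J$, put $U_J=[p]\setminus(J\setminus M)$. Given a final threshold $\theta_*\in\{1,1/2,1/4,\ldots\}$, *implicit surrogate screening* (ISS) proceeds as follows.

Step 1. Set $M=\emptyset$ and $\theta=1$.

Step 2. Compute the fit $(M,[p])$ and call its fitted function $\hat g$.

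Step 3. Retain a block $J$ if $L(M,U_J)-L(M,[p])>\theta/4$. Examine the root first, and then the two halves of every retained block.

Step 4. Add the retained singletons to $M$. If $\theta>\theta_*$, halve $\theta$ and return to Step 2. Otherwise output $\hat S=M$ and $\hat g$.

## 3. Theory

### 3.1. When one surrogate is enough

We begin with two elementary facts.

**Lemma 1.** *(i) Let $\nu\ne0$ be a finite signed measure with compact support whose one-dimensional marginals vanish. If $g>v$ on the support of $\nu_+$ and $g<v$ on the support of $\nu_-$, then the design proportional to $(g-v)^{-1}\nu$ hides $g$.*

*(ii) If $g$ is visible and a random variable $Z\in[0,1]$ satisfies $E\{g(\mathbf X)\mid Z,X_j\}=Z$ for all $j\in S$, then $Z=g(\mathbf X)$ almost surely.*

*Proof.* In (i) the measure is finite and positive, $g-v$ takes both signs, and $E\{(g-v)f(X_j)\}=0$ for every bounded $f$.

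In (ii), let $\mu_v$ be the law of $\mathbf X_S$ given $Z=v$. For almost every $v$ we have $\int(g-v)x_j^l\,d\mu_v=0$ for all $j\in S$ and all integers $l\ge0$. Hence every marginal regression under $\mu_v$ equals $v$. Visibility gives $g=v$ almost surely under $\mu_v$. □

To compare screening with other procedures we use statistical queries (Kearns, 1998). A procedure with tolerance $\tau$ adaptively chooses functions $f$ with values in $[-1,1]$ and receives $Ef(\mathbf X,Y)$ up to an arbitrary error of at most $\tau$. A query may involve all $p$ predictors. The procedure may know $g$, but not $S$ or $\mu$. Call $M$ *$\delta$-sufficient* if $E\operatorname{Var}\{g(\mathbf X)\mid\mathbf X_M\}\le\delta$. Below, "every model" means every $p$, $S$ and law satisfying (1) with the given $g$.

**Theorem 1.** *For a continuous $g$ the following are equivalent.*

*(a) $g$ is visible.*

*(b) In every model, (2) implies $E(Y\mid\mathbf X_M)=g(\mathbf X)$.*

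*(c) In every model, if $E(Y\mid\mathbf X_M,X_j)=E(Y\mid\mathbf X_M)$ for all $j$, then $E(Y\mid\mathbf X_M)=g(\mathbf X)$.*

*(d) For every $\eta>0$ there are $\lambda_1,\ldots,\lambda_s\in\mathcal H$ such that, on $[0,1]^{s+1}$,*
$$\{g(\mathbf x)-v\}\sum_{l=1}^s\lambda_l(x_l,v)\ge\{g(\mathbf x)-v\}^2-\eta.$$

*(e) For every $\delta>0$, a procedure with fixed positive tolerance and $O(p)$ queries finds a $\delta$-sufficient set of size $O(1)$ in every model.*

*(f) For every $\delta>0$, a randomized procedure with fixed positive tolerance and $o(p^2)$ queries finds a $\delta$-sufficient set of size $o(p)$, with probability at least $1/2$, in every model.*

*Proof.* The identity in (2) is automatic for $j\in M$, so (a) implies (b) by Lemma 1(ii). The tower property shows that (b) implies (c). Taking $p=s$ and $M=\emptyset$ shows that (c) implies (a).

*(a) implies (d).* If (d) fails, the subspace of $C([0,1]^{s+1})$ formed by the left-hand sides misses the open convex set $\{f:f>(g-v)^2-\eta\}$. By the Hahn–Banach theorem, some signed measure vanishes on the subspace and is positive on that set. The set is stable under adding nonnegative functions, so the measure is positive. Normalize it to be the law of $(\mathbf X_S,Z)$. Then $E\{g(\mathbf X)-Z\}^2\ge\eta$. Since $\mathcal H$ is dense in $C([0,1]^2)$, also $E\{g(\mathbf X)\mid Z,X_j\}=Z$ for all $j\in S$. This contradicts Lemma 1(ii).

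*(d) implies (e).* Take $\eta=\delta/2$, let $B$ bound all $|\lambda_l|$, and put $\tau=\delta/(8sB)$. Starting from $Z=0$, query the $sp$ numbers
$$c_{jl}=E\{(Y-Z)\lambda_l(X_j,Z)\}/B.$$
If some answer is at least $3\tau$, replace $Z$ by $Z+2\tau\lambda_l(X_j,Z)/B$, truncated to $[0,1]$, and repeat. Each update lowers $E(Y-Z)^2$ by at least $4\tau^2$, so there are at most $1/(4\tau^2)$ updates. At termination all $c_{jl}\le4\tau$, and (d) gives $E\{g(\mathbf X)-Z\}^2\le\delta/2+4sB\tau=\delta$. Output the predictors used in the updates.

Clearly (e) implies (f). It remains to show that (f) fails when a design $\mu$ on $[0,1]^s$ hides $g$. We use the correlation method for query lower bounds (see Feldman et al., 2017). Let $v\in(0,1)$ and $\sigma^2>0$ be the mean and variance of $g$ under $\mu$, and let $\mu_l$ be the marginals of $\mu$. Fix $\delta=\sigma^2/5$ and any $\tau>0$.

Choose a grid on whose cells $g$ oscillates by at most $\min(\tau/4,\sigma/2)$. Draw $\mathbf W\sim\mu$. Obtain $\tilde{\mathbf W}$ by redrawing each $W_l$ independently from $\mu_l$ restricted to its grid interval. Given both vectors, let $Y'$ and $Y$ be Bernoulli with means $g(\mathbf W)$ and $g(\tilde{\mathbf W})$. Then $\operatorname{Var}g(\tilde{\mathbf W})\ge\sigma^2/4$, and the responses can be coupled to differ with probability at most $\tau/4$. Each pair $(\tilde W_l,Y')$ has law $\mu_l\otimes\mathrm{Bernoulli}(v)$.

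Form $s$ groups of $N=\lfloor p/s\rfloor$ predictors. Under $P_0$ all variables are independent, those in group $l$ have law $\mu_l$, any leftover predictors are uniform, and the response is Bernoulli$(v)$. For a choice $T$ of one predictor from each group, define $P_T$ by giving $\mathbf X_T$ and the response the law of $(\tilde{\mathbf W},Y)$, independently of the other predictors. Define $P_T'$ likewise with $Y'$. The law $P_T$ satisfies (1) with $S=T$, and every $\delta$-sufficient set meets $T$.

The function $D_T=dP'_T/dP_0-1$ takes finitely many values, so $\chi=E_0D_T^2<\infty$. Its conditional mean given the response and any one predictor is zero. Hence $E_0D_TD_{T'}=0$ unless $T$ and $T'$ share at least two indices. For each $T$ there are at most $s^2N^{s-2}/2$ such $T'$.

For a query $f$, let $A=\{T:|E_0fD_T|>\tau/2\}$. With suitable signs,
$$|A|^2\tau^2/4\le E_0\Big(\sum_{T\in A}\pm D_T\Big)^2\le|A|\,\chi s^2N^{s-2}/2.$$
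For $T\notin A$, the number $E_0f$ is a valid answer under $P_T$. Fix the random seed and run the procedure with these answers. If it makes $q$ queries and outputs $d$ predictors, its success probability for a uniformly chosen $T$ is at most
$$\frac{2\chi s^2q}{\tau^2N^2}+\frac dN.\tag{4}$$
This tends to zero when $q=o(p^2)$ and $d=o(p)$. □

Visibility is a qualitative property, but it has a quantitative consequence. Recall that the minimax rate for all Lipschitz functions of $s$ variables is $n^{-2/(2+s)}$.

**Proposition 1.** *For $n\ge2$ and given $s$ there is an estimator $\tilde g$ such that, for every design and every visible $g$ with $|g(\mathbf x)-g(\mathbf x')|\le\max_j|x_j-x_j'|$,*
$$E\int(\tilde g-g)^2d\mu\le Cs\Big\{\Big(\frac{\log n}{n}\Big)^{1/2}+\frac{\log p}{n}\Big\},$$
*where $C$ is an absolute constant.*

*Proof.* Encode each point of the grid $\{1/N,\ldots,1\}^s$, $N\ge2$, by the indicators of its coordinates, a vector in $\mathbb R^{sN}$. The grid points with $g>v$ and those with $g\le v$ have disjoint convex hulls. Otherwise they would carry two probability measures with equal marginals, and Lemma 1(i) would apply at a level slightly above $v$.

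Each superlevel set on the grid is therefore cut out by a halfspace. By Sauer's lemma there are at most $(N^s+1)^{sN+1}$ such sets. Those at levels $1/N,\ldots,1$ determine $g$ uniformly to within $2/N$. Allowing for $S$, the class has a $2/N$-net of log cardinality at most $Cs^2N^2\log N+s\log p$.

Least squares over the net has risk at most a constant times $N^{-2}+(s^2N^2\log N+s\log p)/n$ (Györfi et al., 2002, Theorem 7.1). Take $N^4\asymp n/(s^2\log n)$. If this does not permit $N\ge2$, the claimed bound is trivial. □

### 3.2. Smooth visible functions are implicitly additive

Part (d) of Theorem 1 gives no control of the components as $\eta\to0$. We now obtain an exact smooth representation. We need the following theorem of Debreu (1960); see also Krantz et al. (1971, Chapter 6).

**Lemma 2** (Debreu). *Let $I$ be an open interval, and let $\psi$ be continuous on $I^d$, $d\ge2$, and strictly increasing in each argument. Consider points $\mathbf a^1,\ldots,\mathbf a^r,\mathbf b^1,\ldots,\mathbf b^r$, $r\le3$, such that in each coordinate the $b$-values are a permutation of the $a$-values. Suppose that for all such points the inequalities $\psi(\mathbf a^i)\ge\psi(\mathbf b^i)$, $i\le r$, can hold only if all are equalities. Then there are continuous, strictly increasing $\lambda_j$ such that $\sum_j\lambda_j(y_j)$ is a strictly increasing function of $\psi(\mathbf y)$.*

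The hypothesis contains the usual independence ($r=2$) and double cancellation ($r=3$) axioms.

**Theorem 2.** *Let $g$ be a $C^\beta$ function on an open subset of $\mathbb R^s$, with $\beta\ge2$.*

*(a) Suppose no partial derivative of $g$ vanishes at $\mathbf x^0$. Then exactly one of the following holds.*

1. *Near $(\mathbf x^0,g(\mathbf x^0))$, representation (3) holds with $\lambda_j\in C^\beta$ and $w$ continuous.*
2. *Every neighborhood of $\mathbf x^0$ supports a hiding design on at most six points, and also a hiding design with a bounded density.*

*(b) Suppose $g$ is defined on $\mathbb R^s$ and all $|\partial_jg|$ lie between positive constants. Then the same alternative holds with the neighborhoods replaced by the whole space.*

*Proof.* The two cases exclude each other by the argument following (3). After translation and reflection, assume $\mathbf x^0=0$ and $\partial_jg>0$. For $s=1$ take $\lambda_1=g-v$.

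For $s\ge2$ write $\mathbf x=(\mathbf y,x_s)$. The implicit function theorem gives open intervals $I\ni0$ and $V\ni g(0)$, and a $C^\beta$ function $\varphi$ on $I^{s-1}\times V$, such that
$$g\{\mathbf y,\varphi(\mathbf y,v)\}=v,\qquad\partial_j\varphi<0\quad(j<s).$$
In (b) take $I=V=\mathbb R$. For $s=2$ take $\lambda_1=-\varphi$ and $\lambda_2=x_2$.

Now let $s\ge3$ and suppose that case 2 fails in some box around $0$, which is $\mathbb R^s$ in (b). In (a), choose $I$ and $V$ small enough that the graphs of $\varphi(\cdot,v)$ lie in that box.

*Step 1: each level surface is additive.* Fix $v$, and suppose that $\psi=-\varphi(\cdot,v)$ violates the hypothesis of Lemma 2. Choose permutations $\pi_k$ with $a^i_k=b_k^{\pi_k(i)}$. If inequality $i$ is strict and inequality $\pi_k(i)$ is not, lower this common value slightly. Both inequalities are then strict and the others are unchanged. Repeat until the set of strict indices is invariant under every $\pi_k$, and discard the remaining indices.

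Choose $t_i$ with $\varphi(\mathbf a^i,v)<t_i<\varphi(\mathbf b^i,v)$. Then $g(\mathbf a^i,t_i)>v>g(\mathbf b^i,t_i)$. The signed measure with mass $1$ at each $(\mathbf a^i,t_i)$ and mass $-1$ at each $(\mathbf b^i,t_i)$ satisfies Lemma 1(i). So does its convolution with the uniform law on a small cube. This gives both designs of case 2, a contradiction. Hence Lemma 2 yields
$$\sum_{j<s}\lambda_j(y_j,v)=\Gamma\{\varphi(\mathbf y,v),v\},\tag{5}$$
with $\Gamma(\cdot,v)$ strictly decreasing.

*Step 2: smoothness in the first argument.* Primes denote derivatives in that argument. The monotone function $\Gamma(\cdot,v)$ is differentiable on a dense set. Given $y_j$, we can vary another coordinate to place $\varphi(\mathbf y,v)$ in that set, so $\lambda_j'(y_j,v)$ exists. Then (5) shows that $\Gamma'$ exists everywhere and that
$$\lambda_j'(y_j,v)\,\partial_1\varphi(\mathbf y,v)=\lambda_1'(y_1,v)\,\partial_j\varphi(\mathbf y,v).$$
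If $\lambda_1'$ vanished anywhere, $\lambda_2(\cdot,v)$ would be constant. Thus all $\lambda_j'$ are positive.

Normalize by $\lambda_j(0,v)=0$ and $\lambda_1'(0,v)=1$. With $\mathbf e_j$ the coordinate vectors,
$$\lambda_j'(y,v)=\frac{\partial_j\varphi}{\partial_1\varphi}(y\mathbf e_j,v)\quad(1<j<s),\qquad\lambda_1'(y,v)=\lambda_2'(0,v)\frac{\partial_1\varphi}{\partial_2\varphi}(y\mathbf e_1,v).$$
So $\lambda_j'$ and $\lambda_j$ are jointly $C^{\beta-1}$.

*Step 3: recovering the last derivative in $v$.* Divide (5) by $\lambda_1(t,v)$ for a fixed $t>0$. This preserves the smoothness just proved and makes $\lambda_1(t,v)=1$. In (a), take $t$ small and shrink $V$, so that the ranges of $\lambda_1(\cdot,v)$ and $\lambda_2(\cdot,v)$ contain $[-3,3]$. In (b) these ranges are $\mathbb R$.

Define $T(y_1,y_2,v)$ by
$$\lambda_1(T,v)=\lambda_1(y_1,v)+\lambda_2(y_2,v).\tag{6}$$
By (5) this is equivalent to $\varphi(T\mathbf e_1,v)=\varphi(y_1\mathbf e_1+y_2\mathbf e_2,v)$, so $T$ is $C^\beta$. The maps $(y,v)\mapsto(\lambda_j(y,v),v)$ are $C^{\beta-1}$ diffeomorphisms onto their images. Define continuous functions $b_j$ by $b_j\{\lambda_j(y,v),v\}=\partial_v\lambda_j(y,v)$.

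Differentiate (6) in $v$, and put $u_j=\lambda_j(y_j,v)$. Suppressing $v$, we get
$$F(u_1,u_2):=b_1(u_1)+b_2(u_2)-b_1(u_1+u_2)=\lambda_1'(T)\,\partial_vT.$$
The right side is $C^{\beta-1}$ in $(u_1,u_2,v)$. The normalization gives $b_1(0)=b_1(1)=0$. Therefore
$$D(u_1,u_2):=F(0,u_2)-F(u_1,u_2)=b_1(u_1+u_2)-b_1(u_1)-b_1(u_2)$$
is $C^{\beta-1}$. We integrate, as is customary for Cauchy's equation:
$$\int_0^1D(u_1,u)\,du_1=\int_0^u\{b_1(u_1+1)-b_1(u_1)\}\,du_1-b_1(u)=\int_0^uD(u_1,1)\,du_1-b_1(u).$$
This holds for $|u|<1$ in (a), and for all $u$ in (b). Hence $b_1$ is jointly $C^{\beta-1}$, and so is $\partial_v\lambda_1$. Together with Step 2, this shows that $\lambda_1$ is $C^\beta$ near $(0,g(0))$ in (a), and everywhere in (b).

*Step 4: the other components.* For $1<j<s$ we have $\lambda_j(y,v)=\lambda_1(T_j,v)$, where $\varphi(T_j\mathbf e_1,v)=\varphi(y\mathbf e_j,v)$. Put $\lambda_s=-\Gamma$. Then $\lambda_s(x_s,v)=-\lambda_1(T_s,v)$, where $\varphi(T_s\mathbf e_1,v)=x_s$. All $T_j$ are $C^\beta$, so all $\lambda_j$ are $C^\beta$, and $\lambda_s'>0$. Finally,
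$$\Lambda(\mathbf x,v)=\lambda_s(x_s,v)-\lambda_s(\varphi,v),\qquad g(\mathbf x)-v=g(\mathbf y,x_s)-g(\mathbf y,\varphi).$$
Each expression is $x_s-\varphi(\mathbf y,v)$ times a positive continuous function. This proves (3). □

### 3.3. Selection consistency and the minimax rate

Theorem 2 leads to the following model.

**Condition 1.** *For some $B\ge1$, representation (3) holds on $[0,1]^{s+1}$ with $1\le w\le B$ and $\|\lambda_j\|\le B$.*

Let $\mathbf x^{j,y}$ be $\mathbf x$ with its $j$th coordinate replaced by $y$, and put
$$\Pi_j=E\int_0^1\{g(\mathbf X)-g(\mathbf X^{j,y})\}^2dy.$$

**Condition 2.** *For some $\kappa\in(0,1]$, $\Delta_j\ge\kappa\Pi_j$ for all $j\in S$.*

Condition 2 says that an important predictor cannot be reconstructed too well from the others. It holds for every $g$ if the conditional density of $X_j$ given $\mathbf X_{-j}$ is at least $2\kappa$ for $j\in S$. Since $\Pi_j\le1$, it also holds with $\kappa=\min_{j\in S}\Delta_j$ whenever this minimum is positive. Important predictors may have no marginal signal, and all unimportant ones may have a strong one.

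From here on $C,C_0,C_1$ depend only on $\beta$. Put $d_j=1$, $d_*=|M|+1$ and
$$\varepsilon_n=n^{-\beta/(\beta+1)}+\frac{s+\log p}{n}.$$

The next lemma is deterministic. It says that no smoother can reduce the residual sum of squares of the fit by more than a penalty. In the language of Feng et al. (2018), every predictor favors an infinite bandwidth for these residuals.

**Lemma 3.** *For every fit, every $a\in U\cup\{*\}$ and every $\phi$ with $\|\phi\|_a<\infty$,*
$$\sum_{t=1}^n\{2r_t\phi(\mathbf X_t,Z_t)-\phi(\mathbf X_t,Z_t)^2\}\le\rho\|\phi\|_a^2+Cd_a\rho+4\log(p+1)+2.$$

*Proof.* In all three cases defining $\hat g_t$ we have $r_t\bar m_t(\mathbf X_t,Z_t)\le1/n$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$,
$$\exp\{(2rm-m^2)/4\}\le1+rm/2\qquad(|r|,|m|\le1).$$
Thus $\sum_ae^{G^a_t/4}$ grows by a factor of at most $1+1/(2n)$ at each step. It follows that $G_n^a\le4\log(p+1)+2$.

Fix $a$. Represent each copy of $K$ by the features $\sqrt{\omega_k}\cos(\pi k\cdot\xi)$ and $\sqrt{\omega_k}\sin(\pi k\cdot\xi)$. Let $\Phi_t$ be the resulting feature vector of $(\mathbf X_t,Z_t)$ for $K_a$. Put
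$$A_t=\rho I+\sum_{i\le t}\Phi_i\Phi_i^T,\quad \mathbf b_t=\sum_{i\le t}r_i\Phi_i,\quad Q_t=\mathbf b_t^TA_t^{-1}\mathbf b_t,\quad\ell_t=\Phi_t^TA_{t-1}^{-1}\Phi_t.$$
The left side of the lemma minus $\rho\|\phi\|_a^2$ is at most $Q_n$.

Before truncation, $m_t^a(\mathbf X_t,Z_t)$ equals $m=\Phi_t^TA_t^{-1}\mathbf b_{t-1}$. The Sherman–Morrison formula gives
$$Q_t-Q_{t-1}=2r_tm-(1+\ell_t)m^2+\frac{r_t^2\ell_t}{1+\ell_t}\le2r_tm-m^2+\log(1+\ell_t).$$
Truncation can only increase $2r_tm-m^2$, so $Q_n\le G_n^a+\log\det(A_n/\rho)$. By Hadamard's inequality,
$$\log\det(A_n/\rho)\le2d_a\sum_{k\in\mathbb Z^2}\log(1+n\omega_k/\rho)\le Cd_a(n/\rho)^{1/\beta}=Cd_a\rho.\qquad\square$$

For a given fit, write
$$\langle f\rangle=n^{-1}\sum_{t=1}^n\int f\{\mathbf x,\hat g_t(\mathbf x)\}\,d\mu(\mathbf x),\qquad e(\mathbf x,v)=g(\mathbf x)-v,\qquad R=\langle e^2\rangle.$$
Jensen's inequality gives $\int(\hat g-g)^2d\mu\le R$. Let $L_0=n^{-1}\sum_t\{Y_t-g(\mathbf X_t)\}^2$, and let $u=\rho+s+2\log p$, so that $u\le2n\varepsilon_n$.

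**Lemma 4.** *Fix $M\subset U$. With probability at least $1-2\exp(-u)$,*
$$|L(M,U)-L_0-R|\le R/2+16\varepsilon_n.\tag{7}$$
*For fixed $a$ and fixed $\phi$ with $|\phi|\le1$ on the unit cube, with probability at least $1-\exp(-u)$,*
$$\langle e\phi\rangle\le\langle\phi^2\rangle+C_0(\|\phi\|_a^2+d_a)\varepsilon_n.\tag{8}$$

*Proof.* Let $E_{t-1}$ denote expectation given the first $t-1$ observations, and let $\zeta_t$ be adapted with $\eta|\zeta_t|\le1$. The bound $\exp(x)\le1+x+x^2$ for $x\le1$ and Markov's inequality show that, with probability at least $1-\exp(-u)$,
$$\sum_t(\zeta_t-E_{t-1}\zeta_t)\le\eta\sum_tE_{t-1}\zeta_t^2+u/\eta.$$

For (7) take $\eta=1/8$ and $\pm\zeta_t=r_t^2-\{Y_t-g(\mathbf X_t)\}^2$. The conditional means of the right side sum to $nR$, and $\zeta_t^2\le4\{g(\mathbf X_t)-Z_t\}^2$.

For (8) take $\eta=1/9$ and $\zeta_t=\phi^2-2r_t\phi$, evaluated at $(\mathbf X_t,Z_t)$. Since $\zeta_t^2\le9\phi^2$, we obtain
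$$2\langle e\phi\rangle-2\langle\phi^2\rangle\le n^{-1}\sum_t(2r_t\phi-\phi^2)+9u/n.$$
Now apply Lemma 3. □

Applying (8) to each $\lambda_j$ separately gives only the rate $\varepsilon_n^{1/2}$, because the components stay large even when their sum is small. The next result uses the joint smoother to exploit this cancellation. Only the predictors still missing from $M$ are charged separately.

**Proposition 2.** *Assume Condition 1. Fix $M\subset S\subset U$ and $\alpha\in(0,1]$. Put $\Pi=\max_{j\in S\setminus M}\Pi_j$, with $\Pi=0$ if $M=S$. With probability at least $1-(s+1)\exp(-u)$,*
$$R\le\alpha\Pi+C_1s^3B^2\varepsilon_n/\alpha.$$

*Proof.* For $j\in S\setminus M$, let $\bar\lambda_j(v)=\int_0^1\lambda_j(y,v)\,dy$ and $\psi_j=\lambda_j-\bar\lambda_j$. Let
$$\psi_*=\sum_{j\in M}\lambda_j+\sum_{j\in S\setminus M}\bar\lambda_j.$$
Then $\Lambda=\sum_a\psi_a$, where $a$ runs over $(S\setminus M)\cup\{*\}$.

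By Parseval's identity, $\sum_{l\in\mathbb Z}|\int_0^1\exp(i\pi ly)\,dy|^2=2$. The Cauchy–Schwarz inequality then gives $\|\bar\lambda_j\|^2\le2B^2$. Consequently,
$$\sum_a\|\psi_a\|_a^2\le11s^2B^2,\qquad\sum_ad_a\le2s,\qquad|\psi_a|\le2sB.$$

The key point is that $\psi_j$ is small when $X_j$ is weak. By additivity and (3),
$$|\psi_j(x_j,v)|=\Big|\Lambda(\mathbf x,v)-\int_0^1\Lambda(\mathbf x^{j,y},v)\,dy\Big|\le2B|e(\mathbf x,v)|+B\int_0^1|g(\mathbf x^{j,y})-g(\mathbf x)|\,dy.$$
Thus $\langle\psi_j^2\rangle^{1/2}\le B(2\sqrt R+\sqrt\Pi)$. Since $|\Lambda|\le B|e|$, also $\langle\psi_*^2\rangle^{1/2}\le sB(3\sqrt R+\sqrt\Pi)$. Hence
$$\sum_a\langle\psi_a^2\rangle\le15s^2B^2(R+\Pi).$$

Apply (8) to each $c\psi_a$, with $c=\alpha/(30s^2B^2)$. Since $w\ge1$,
$$R\le\langle e\Lambda\rangle\le c\sum_a\langle\psi_a^2\rangle+C_0\Big(11cs^2B^2+\frac{2s}c\Big)\varepsilon_n\le\frac\alpha2(R+\Pi)+\frac{61C_0s^3B^2\varepsilon_n}{\alpha}.$$
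Rearranging proves the claim with $C_1=122C_0$. □

Selection and estimation now improve each other. A better fit exposes weaker predictors, and selecting them lowers $\Pi$.

**Theorem 3.** *Suppose that one of the following holds.*

*(a) Conditions 1 and 2 are satisfied and $\theta_*\ge Cs^3B^2\varepsilon_n/\kappa$, for a sufficiently large $C$.*

*(b) $g$ is visible, the design is arbitrary, and $\varepsilon_n$ is below a positive constant depending only on $g$, $\beta$ and $\theta_*$.*

*Then, with probability at least $1-6\exp(-\rho)/p$, ISS performs $O\{s\log(2p)\log(2/\theta_*)\}$ fits and*
$$\{j:\Delta_j\ge\theta_*\}\subset\hat S\subset S,\qquad\int(\hat g-g)^2d\mu\le\theta_*.\tag{9}$$
*In particular, $\hat S=S$ on this event if $\min_{j\in S}\Delta_j\ge\theta_*$.*

*Proof.* Consider all fits $(M,U_J)$ in which $M\subset S$ and $J$ is a block or is empty. There are at most $2^s\cdot2p$ of them. For each, require (7). When $U_J\supset S$, make a further requirement.

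In case (a), require the bound of Proposition 2 with $\alpha=\kappa/64$.

In case (b), take $\lambda_j$ from Theorem 1(d) with $\eta=\theta_*/32$, and let $B\ge1$ bound their norms. Require (8) for the $s$ functions $\sqrt{\varepsilon_n}\lambda_j/B$. For small $\varepsilon_n$ this gives
$$R\le\theta_*/32+(1+2C_0)sB\sqrt{\varepsilon_n}\le\theta_*/16.$$

The probability that some requirement fails is at most $2^{s+1}p(s+3)\exp(-u)\le6\exp(-\rho)/p$. Assume that all hold. In both cases we may also assume $16\varepsilon_n\le\theta_*/32$.

We prove by induction that, at the start of the round with threshold $\theta$,
$$M\subset S\quad\text{and}\quad\Delta_j<2\theta\ \text{ for all }j\in S\setminus M.\tag{10}$$
This is true for $\theta=1$. Given (10), every fit of the round with $U_J\supset S$ has $R\le\theta/16$. In case (b) this was shown above. In case (a), Condition 2 gives $\Pi\le2\theta/\kappa$, so
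$$R\le\theta/32+64C_1s^3B^2\varepsilon_n/\kappa\le\theta/16.$$

By (7), these fits satisfy $-\theta/32\le L-L_0\le\theta/8$. They include the fit $(M,[p])$. If $J$ misses $S\setminus M$, the difference in Step 3 is therefore at most $5\theta/32$, and $J$ is not retained.

Suppose instead that $J\setminus M$ contains an index $j$ with $\Delta_j\ge\theta$. Each $\hat g_t$ of the fit $(M,U_J)$ is a function of $\mathbf x_{-j}$, so $R\ge\theta$. By (7), $L-L_0\ge15\theta/32$. The difference in Step 3 is then at least $11\theta/32$, and $J$ is retained.

The round thus adds only elements of $S$, and it adds every missing $j$ with $\Delta_j\ge\theta$. This proves (10) for the next round, and (9) at the last. At most $s$ blocks are retained at each depth of the tree, which bounds the number of fits. □

For fixed $s$, $B$ and $\kappa$, part (a) gives the rate $n^{-2\beta/(2\beta+2)}+(\log p)/n$. No estimator can improve on it, whatever its cost.

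**Theorem 4.** *Fix $s\ge2$, $\kappa\le1/2$ and a sufficiently large $B$. For large $n$ and $p$ with $\log p\le n$, the minimax risk over models satisfying Conditions 1 and 2 obeys*
$$\inf_{\tilde g}\sup E\int(\tilde g-g)^2d\mu\asymp n^{-2\beta/(2\beta+2)}+\frac{\log p}n.$$
*Moreover, there is $c>0$ such that, for $\theta_*\le c(\log p)/n$, no procedure achieves the inclusions in (9) with probability above $1/2$ in all these models.*

*Proof.* Theorem 3 gives the upper bound, which is trivial if the required threshold exceeds one. For the lower bounds take a Bernoulli response and the uniform design, under which $\Delta_j=\Pi_j/2$.

First let $S=\{1,\ldots,s-1,j\}$ with $j\ge s$, and $g=1/2+a(x_j-1/2)$. Distinct alternatives are at squared distance $a^2/6$, and $\Delta_j=a^2/12$. The Kullback–Leibler divergence of the sample from that under $g\equiv1/2$ is at most $na^2/3$. Take $a^2$ to be a small multiple of $(\log p)/n$. Fano's inequality gives the second term and the claim about selection.

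For the first term, place $N\asymp h^{-2}$ disjoint squares of side $h$ in $Q=[0,1/4]\times[3/8,7/16]$. On each put a rescaled copy of a fixed smooth bump, of height $ah^\beta$. For $\sigma\in\{0,1\}^N$, let $\psi_\sigma$ be the sum of the chosen bumps. For a small constant $a$ we have $\|\psi_\sigma\|\le1$, $|\psi_\sigma|\le1/32$ and $|\nabla\psi_\sigma|\le1/8$. Let $g_\sigma(\mathbf x)$ be the root $v$ of
$$\Lambda_\sigma(\mathbf x,v)=2\Big\{\frac{1+x_1+x_2}4+\frac{x_3+\cdots+x_s}{32s}-v+\psi_\sigma(x_1,v)\Big\}.$$
Then $g_\sigma\in[1/5,5/6]$, and Condition 1 holds with $w\in[1,3]$.

For $(x_1,v)\in Q$ and any $x_3,\ldots,x_s$, the solution $x_2$ of $\Lambda_\sigma=0$ lies in $[0,1]$. So $(X_1,g_\sigma(\mathbf X))$ has density $4(1-\partial_v\psi_\sigma)\in[2,6]$ on $Q$. Evaluating $\Lambda_{\sigma'}$ at $v=g_\sigma(\mathbf x)$ shows that $|g_{\sigma'}-g_\sigma|\asymp|(\psi_{\sigma'}-\psi_\sigma)(x_1,g_\sigma)|$. Hence
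$$\int(g_\sigma-g_{\sigma'})^2d\mu\asymp a^2h^{2\beta+2}\sum_k|\sigma_k-\sigma_k'|.$$
The divergences are $O(na^2h^{2\beta})$. With $h=n^{-1/(2\beta+2)}$, the Varshamov–Gilbert bound and Fano's inequality (Tsybakov, 2009, Chapter 2) give a lower bound of order $h^{2\beta}$. □

We can now state the dichotomy for smooth monotone functions. The restriction of $g$ to a cube is understood to be rescaled affinely so that it maps $[0,1]^s$ into $[0,1]$.

**Corollary 1.** *Let $g$ satisfy the assumptions of Theorem 2(b), and let $(\log p)/n\to0$. Either (i) or (ii) holds, according to whether $g$ is implicitly additive or not.*

*(i) On every cube, uniformly over designs with $\min_{j\in S}\Delta_j$ bounded away from zero, ISS with a suitable $\theta_*\asymp\varepsilon_n$ satisfies $P(\hat S=S)\to1$. Its risk is $O\{n^{-2\beta/(2\beta+2)}+(\log p)/n\}$.*

*(ii) On some cube there are $c>0$ and a family of models, with $\min_{j\in S}\Delta_j$ bounded away from zero and a bounded density for $\mathbf X_S$, with the following property. For any tolerance $\tau$, at least $c\tau^2p^2$ queries are needed to produce a list of at most $p/(8s)$ predictors that meets $S$ with probability at least $1/2$.*

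*Proof.* In case 1 of Theorem 2(b), compactness and multiplication of $\Lambda$ by a constant give Condition 1. Apply Theorem 3(a), with $\kappa$ the lower bound on the $\Delta_j$.

In case 2, Step 1 of the proof of Theorem 2 provides a hiding design whose density lies between positive constants on a finite union of cubes and vanishes elsewhere. Its density with respect to the product of its marginals is therefore bounded. The argument for (4) then needs no grid, and $\chi$ does not depend on $\tau$. Strict monotonicity gives $\Delta_j>0$ for $j\in S$. Since $N\ge p/(2s)$, the bound (4) proves (ii). □

## 4. Implementation issues

Each smoother has a closed form. At time $t$, let $\mathbf K$ be the Gram matrix of $K_a$ on the previous points, $\mathbf r$ the vector of their residuals, and $\mathbf k$ the vector of their kernel values against $\xi=(\mathbf x,v)$. Before truncation,
$$m_t^a(\xi)=\frac{\rho\,\mathbf k^T(\mathbf K+\rho I)^{-1}\mathbf r}{\rho+K_a(\xi,\xi)-\mathbf k^T(\mathbf K+\rho I)^{-1}\mathbf k}.$$
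Updating the inverse and evaluating this expression each take $O(n^2)$ operations.

Since $\sum_k|k|\omega_k<\infty$, the feature map is Hölder continuous of order $1/2$. For $|M|\le n$, so is $\bar m_t(\mathbf x,\cdot)$, with a constant polynomial in $n$. Bisection therefore stops after $O(\log n)$ steps.

One fit thus takes $O(pn^3\log n)$ arithmetic operations, exponentials and kernel evaluations. On the event of Theorem 3(a), ISS takes $O(spn^3\log p\log^2n)$ in total. In the ultrahigh-dimensional regime $\log p=n^\gamma$, $0<\gamma<1$, this is $p$ times a power of $\log p$.

## 5. Examples

Domains and ranges are rescaled where necessary.

**Example 1.** Let $g=F\{x_1,\sum_{j\ge2}f_j(x_j)\}$, where $F$ and the $f_j$ are unknown $C^\beta$ functions and $\partial_2F$ lies between positive constants. Condition 1 holds with $\lambda_j$ proportional to $f_j$ and $\lambda_1$ proportional to minus the inverse of $F(x_1,\cdot)$. This covers additive models, additive models with an unknown increasing link, and $x_1+x_2x_3=x_1+\exp(\log x_2+\log x_3)$ on $[1,2]^3$.

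**Example 2.** A ratio $\sum_jf_j(x_j)/\sum_jk_j(x_j)$ of smooth additive functions with denominator at least one satisfies Condition 1, with $\lambda_j=f_j(x_j)-vk_j(x_j)$. Such a ratio generally has interactions of all orders.

**Example 3.** For odd $s$, the median of $x_1,\ldots,x_s$ is visible, because $\sum_j\operatorname{sign}(x_j-v)$ has the sign of $g-v$ whenever $g\ne v$. It is not smooth, but Proposition 1 and Theorem 3(b) apply.

**Example 4.** The increasing polynomial $x_1x_2+x_3x_4$ on $[1,2]^4$ is not visible. Let $(X_1,X_3)$ and $(X_2,X_4)$ be independent and uniform on $\{(1,2),(2,1)\}$. Then $g=5$ when the pairs agree and $g=4$ otherwise, so $g$ is independent of each predictor.

Of the three simulation models in Feng et al. (2018), the additive one is visible. The single-index model is hidden by taking $X_3=X_4=1/4$ and $X_1,X_2$ independent and uniform on $\{0,1\}$. The interaction model is hidden by taking $X_1=0$ and $X_2,X_3$ independent and uniform on $\{1/4,3/4\}$. The reported success of IFBIS on these two models therefore depends on the designs used.

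## 6. Discussion

When a guarantee is required for every design, the scalar surrogate loses nothing against full conditioning. The smooth monotone functions it can handle are exactly the implicitly additive ones, and their statistical dimension is two.

The finite-sample results concern ISS, which keeps the surrogate of IFBIS but replaces its smoother and its refinement step. They assume a bounded response and take $\beta$ and $\theta_*$ as inputs. The factor $s^3$ is probably not optimal. The selection threshold is shown to be optimal only when $\log p\gtrsim n^{1/(\beta+1)}$. The quadratic lower bound is specific to statistical queries, and algorithms outside that model can find correlated pairs in subquadratic time (Valiant, 2015).

A natural next question concerns screening $k$ predictors at a time. The duality argument of Theorem 1 carries over, but we do not know an analogue of Theorem 2.
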